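# AN OPTIMAL REARRANGEMENT-INVARIANT NONDEGENERACY CONDITION FOR THE STRICTLY ACTIVE SET OF THE OBSTACLE PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known error estimates for Clarke subgradients in optimal control of the obstacle problem use that the strictly active set is the fine closure of the interior of the active set. This identity was obtained for a force $g=-\Delta\psi-\zeta$ bounded away from zero and a free boundary of measure zero. We determine how small $g$ may be. Consider square integrable forces, continuous solutions and a compact active set in dimension $d\ge2$. If $g>0$ a.e. and $(\log_+(1/g))^{1-1/d}$ lies in the Lorentz space $L^{d,1}$ near the active set, then the free boundary has measure zero and the identity holds. Every bound on the distribution function of $g$ that violates the corresponding integral test admits nowhere dense active sets of positive measure. We also find the optimal barrier radius up to a dimensional factor. Under the geometric assumptions on the active set used previously, this yields a convergent error estimator for the subgradient. Finally, if $g$ is bounded away from zero, the free boundary has Hausdorff dimension at most $d-\gamma$, where $\gamma>0$ depends only on $d$.

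**Key words.** obstacle problem, nondegeneracy, free boundaries, strictly active set, Lorentz spaces, generalized derivatives, error estimates

**AMS subject classifications.** 35R35, 31B05, 49J40, 49J52, 65N15

## 1. Introduction.

Let $\Omega\subset\mathbb R^d$, $d\geq2$, be a bounded domain. Given a load $\zeta$ and an obstacle $\psi$, we study the problem

$$\text{Find } y\in K_\psi:\quad \langle-\Delta y-\zeta,z-y\rangle\ge0\quad\forall\,z\in K_\psi, \tag{COP}$$

where $K_\psi:=\{z\in H_0^1(\Omega)\mid z\ge\psi\}$. We write $A:=\{y=\psi\}$ and $I:=\Omega\setminus A$ for the active and the inactive set, and we call $g:=-\Delta\psi-\zeta$ the *force*.

In optimal control of (COP), a Clarke subgradient of the reduced objective is obtained from a Dirichlet problem on the complement of the strictly active set $A_{\rm s}$. Rauls-Ehlert and Ulbrich [15] approximate this complement from the inside and the outside and derive a computable error bound. They assume that the free boundary $\partial A$ is a null set and that

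$$g\ge\eta>0\quad\text{a.e. in a neighborhood of }A. \tag{ND}$$

These assumptions give the representation $A_{\rm s}=\text{f-cl}(\operatorname{int}A)$. Condition (ND) also provides a *barrier radius*: if $y-\psi\le\varepsilon$ on a ball of this radius, then the center is active, see [14]. Whether (ND) can be relaxed is left open in [15].

We ask for the exact threshold: *how large may the sets $\{g<t\}$ be before the strictly active set can no longer be recovered from the interior of the active set?* Suppose that $g\geq0$ and $|\{g<t\}|\le m(t)$ near $A$. We show that the answer is the logarithmic nondegeneracy condition

$$\int_0^{t_0}\left(\frac{m(t)}{\log(1/t)}\right)^{1/d}\frac{dt}{t}<\infty\quad\text{for some }t_0\in(0,1). \tag{LND}$$

For data as in Assumption 2.1 below, (LND) implies that $\partial A$ is a null set, that the representation holds, and that there is an explicit barrier radius. For every $m$ violating (LND), each of these conclusions fails for some data. In particular, $\log_+(1/g)\in L^p$ is sufficient if $p>d-1$ and insufficient if $p=d-1$. Necessity always refers to the class of forces obeying the bound $m$, not to an individual force.

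Let us relate this to earlier work. The growth estimate under (ND) and the bound on the $(d-1)$-dimensional measure of $\partial A$ for regular data are due to Caffarelli [5]. For measurable forces between two positive constants, $\partial A$ is porous [10], see also [3]. This gives a dimension bound that depends on both constants. We prove that (ND) alone gives a bound $d-\gamma$ with $\gamma$ depending only on $d$. Forces vanishing like a power of the distance to a subspace are treated in [19], and [12] studies free boundary regularity for degenerate forces. Integrability of the logarithm of an absorption coefficient is known as a sufficient condition in the related theory of extinction for semilinear equations [11, 2]. We are not aware of an earlier necessary and sufficient condition of this kind for the obstacle problem.

Our growth estimate adapts Domar's iteration for subharmonic functions [6]. The Lorentz exponents come from the inequalities of Copson and Stechkin for tails of series, cf. [8]. The dimension bound adapts a subdivision argument of Bourgain [4], and related decay properties of harmonic measure are studied in [9]. We prove the versions that we need.

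Section 2 fixes the setting and recalls the error estimate from [15]. The growth estimate is proved in section 3. It is applied to the strictly active set in section 4 and to its discrete approximations in section 5. Section 6 contains the counterexamples and section 7 the dimension bound. The main theorem is stated in section 8 and illustrated in section 9.

**Notation.** We write $|E|$ for the Lebesgue measure, $\chi_E$ for the indicator function and $\text{f-cl}(E)$ for the fine closure of a set $E$. Balls $B_r(x)$ are open, and $\mathcal H^s$ is the Hausdorff measure. The space $H_0^1(\Omega)$ carries the norm $\|\nabla\cdot\|_{L^2}$. For a quasi-open set $D$, the subspace $H_0^1(D)$ consists of the functions vanishing quasi-everywhere (q.e.) outside $D$, and $H^{-1}(D)$ is its dual.

## 2. Properties of the continuous problem and of its approximations.

### 2.1. The active sets.

The following assumption applies whenever we refer to (COP).

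**Assumption 2.1.** *The domain $\Omega$ is convex or of class $C^{1,1}$. We have $\zeta\in L^2(\Omega)$, $\psi\in H^2(\Omega)\cap C(\overline\Omega)$ and $\psi<0$ on $\partial\Omega$. The solution $y$ belongs to $C(\overline\Omega)$.*

Put $w:=y-\psi$ and $\xi:=-\Delta y-\zeta\geq 0$. Then $y\in H^2(\Omega)$ by [16, Cor. 5:2.3], and

$$\Delta w=g\chi_I,\qquad \xi=g\chi_A\qquad\text{a.e. in }\Omega, \tag{2.1}$$

see [15, (6.3)]. Continuity of $y$ is automatic if $d\le3$, or if $\zeta$ and $\Delta\psi$ are bounded. Since $w>0$ on $\partial\Omega$, the set $A$ is compact.

The strictly active set $A_{\rm s}\subseteq A$ is the complement of the largest finely open set that is null for the measure $\xi\,dx$. The weakly active set is $A_{\rm w}:=A\setminus A_{\rm s}$. We use two known facts.

* A function in $H_0^1(\Omega)$ vanishes a.e. with respect to $\xi\,dx$ if and only if it vanishes q.e. on $A_{\rm s}$ [18, App. A].
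* Nonempty finely open sets have positive Lebesgue measure [1, Cor. 7.2.4, Thm. 7.3.11].

### 2.2. The error estimate for inexact subgradients.

Let $y_n\in H_0^1(\Omega)\cap C(\overline\Omega)$ be approximations, for instance finite element solutions, such that

$$y_n\to y\ \text{ in }H_0^1(\Omega),\qquad\|y-y_n\|_{L^\infty(\Omega)}\le\varepsilon_n,\qquad 0<\varepsilon_n\to0. \tag{2.2}$$

For radii $\tilde r_n>0$, we define as in [15]

$$I_n:=\{y_n>\psi+\varepsilon_n\},\qquad \tilde D_n:=\{x\in\Omega\mid\operatorname{dist}(x,I_n)<\tilde r_n\}. \tag{2.3}$$

Within $\Omega$ we have $\{w>2\varepsilon_n\}\subseteq I_n\subseteq I$. Thus, for every open neighborhood of $A$ and all large $n$, the set $\Omega\setminus I_n$ is a compact subset of that neighborhood.

Let $J(y,u)$ be a continuously differentiable objective, fix the control $u$, and put $D:=\Omega\setminus A_{\rm s}$. For quasi-open sets $D_n$, define $q\in H_0^1(D)$ and $q_n\in H_0^1(D_n)$ by

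$$-\Delta q=J_y(y,u)\ \text{ in }H^{-1}(D),\qquad-\Delta q_n=J_y(y_n,u)\ \text{ in }H^{-1}(D_n).$$

For distributed controls $\zeta=u\in L^2(\Omega)$, the element $q+J_u(y,u)$ is a Clarke subgradient of the reduced objective, see [15, Thm. 2.3]. Other control operators are covered there as well.

Recall that closed subspaces $V_n$ converge to $V$ in the sense of Mosco if two conditions hold. Every element of $V$ is a strong limit of elements $v_n\in V_n$, and every weak accumulation point of a sequence $v_n\in V_n$ lies in $V$.

**Lemma 2.2** ([15, Cor. 4.4]). *Suppose that $D_n\subseteq D\subseteq\tilde D_n$ and that $H_0^1(D_n)$ and $H_0^1(\tilde D_n)$ converge to $H_0^1(D)$ in the sense of Mosco. Then*

$$\|q-q_n\|_{H_0^1(\Omega)}\le\|-\Delta q_n-J_y(y_n,u)\|_{H^{-1}(\tilde D_n)}+\|J_y(y_n,u)-J_y(y,u)\|_{H^{-1}(\Omega)}\to0. \tag{2.4}$$

## 3. Growth away from the active set.

We now derive the substitute for quadratic growth. The results of this section are local and do not use Assumption 2.1.

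**Definition 3.1.** *A profile is a nondecreasing function $m\colon(0,\infty)\to[0,\infty]$. A measurable function $g$ has profile $m$ on a set $E$ if $g\ge0$ a.e. on $E$ and*

$$|E\cap\{g<t\}|\le m(t)\quad\text{for all }t>0.$$

*We put*

$$\Lambda_m(\tau):=\int_0^\infty\left(\frac{m(\tau e^{-s})}{s}\right)^{1/d}ds,\qquad R_m(\varepsilon):=\inf_{\tau>0}\left(\sqrt{\varepsilon/\tau}+\Lambda_m(\tau)\right).$$

The substitution $t=\tau e^{-s}$ shows that (LND) holds if and only if $\Lambda_m(\tau)<\infty$ for some $\tau$. In that case $m(0+)=0$. Dominated convergence then gives $\Lambda_m(\tau)\to0$ as $\tau\to0$, and hence $R_m(\varepsilon)\to0$ as $\varepsilon\to0$. If (LND) fails, then $R_m\equiv\infty$.

Let $m$ be the distribution function of $g$ on a bounded set, and let $F:=(\log_+(1/g))^{1-1/d}$ on that set. Then

$$\int_0^\infty|\{F>a\}|^{1/d}\,da=(1-1/d)\,\Lambda_m(1).$$

In this case, (LND) means that $F\in L^{d,1}$.

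**Theorem 3.2.** *Let $w$ be continuous on $B_r(x_0)$ with $0\le w\le\varepsilon$. Suppose that $\Delta w\ge g\chi_{\{w>0\}}$ in the sense of distributions, where $g\in L^1_{\rm loc}$ has profile $m$ on $\{w>0\}$. If $x_0\in\overline{\{w>0\}}$, then*

$$r\le C_d\,R_m(\varepsilon),\qquad C_d:=150\cdot2^{d/2}.$$

*Proof.* By moving the center and shrinking the radius by arbitrarily small amounts, we may assume that $w(x_0)>0$ and that the hypotheses hold near the closed ball. Note that $w$ is subharmonic. Fix $\tau>0$.

*Step 1: decomposition of the radius.* Put $a_j:=4^{-j}\varepsilon$ and $M(s):=\max_{|x-x_0|\le s}w(x)$. Let $s_j$ be the largest $s\in[0,r]$ with $M(s)\le a_j$, and let $s_j:=0$ if there is none. Then $s_0=r$, and $s_j=0$ for large $j$. Hence

$$r=\sum_{j\ge1}\rho_j,\qquad\rho_j:=s_{j-1}-s_j\geq0.$$

If $\rho_j>0$, then $M(s_{j-1})\le4a_j$ and, by continuity, $M(s_j)\ge a_j$. Thus there is a point $x_j$ with $w(x_j)\ge a_j$ and $w\le4a_j$ on $B_{\rho_j}(x_j)\subseteq B_r(x_0)$. For these indices we define

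$$G_j:=B_{\rho_j/2}(x_j)\cap\{w>a_j/2\}.$$

The mean value inequality on $B_{\rho_j/2}(x_j)$ yields

$$|G_j|\ge\tfrac17\,|B_{\rho_j/2}|. \tag{3.1}$$

Since $a_j/2<w\le4a_j$ on $G_j$, no point belongs to more than two of these sets.

*Step 2: the force on $G_j$.* The function $\phi(x):=(1-|x-x_j|^2/\rho_j^2)_+^2$ is of class $C^{1,1}$. It satisfies $\Delta\phi\le8\rho_j^{-2}$, and $\phi\ge9/16$ on $G_j$. Testing the differential inequality with $\phi$ and using (3.1), we get

$$\int_{G_j}g\,dx\le\frac{16}{9}\cdot\frac{32a_j}{\rho_j^2}\,|B_{\rho_j}|\le\frac{Ka_j}{2\rho_j^2}\,|G_j|,\qquad K:=800\cdot2^d. \tag{3.2}$$

Call $j$ *long* if $\rho_j^2\ge Ka_je^{j}/\tau$. The other indices contribute at most

$$\sqrt{K\varepsilon/\tau}\,\sum_{j\ge1}(e/4)^{j/2}\le5\sqrt{K\varepsilon/\tau} \tag{3.3}$$

to $r$. If $j$ is long, then (3.2) and Chebyshev's inequality show that $g<\tau e^{-j}$ on at least half of $G_j$.

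Put $b_j:=\rho_j$ for long $j$ and $b_j:=0$ otherwise. By (3.1) and the bounded overlap,

$$\sum_{j\ge k}b_j^d\le\frac{28\cdot2^d}{|B_1|}\,m(\tau e^{-k})\qquad\text{for all }k\ge1. \tag{3.4}$$

*Step 3: summation.* We have $\sum_{j/2<k\le j}1/k\ge1/2$ for every $j$. Together with Hölder's inequality, this gives

$$\sum_{j\ge1}b_j\le2\sum_{k\ge1}\frac1k\sum_{j=k}^{2k-1}b_j\le2\sum_{k\ge1}\Big(\frac1k\sum_{j\ge k}b_j^d\Big)^{1/d}\le4\Big(\frac{28}{|B_1|}\Big)^{1/d}\Lambda_m(\tau).$$

The last step uses (3.4) and the monotonicity of the integrand of $\Lambda_m$. Since $|B_1|\ge(2/\sqrt d)^d$, the last constant is at most $C_d$, and so is $5\sqrt K$. We add (3.3) and take the infimum over $\tau$. ∎

## 4. Structure of the strictly active set.

Theorem 3.2 involves $g$ only on the inactive set. Near almost every active point this set is sparse, and the estimate improves accordingly. The argument amounts to the Lebesgue point property in $L^{d,1}$, cf. [17], which we verify directly.

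**Lemma 4.1.** *Let $\mathcal U\subseteq\Omega$ be open, and let $g$ have a profile $m$ on $\mathcal U$ that satisfies (LND). Then $|\partial A\cap\mathcal U|=0$.*

*Proof.* Fix $\tau$ with $\Lambda_m(\tau)<\infty$. Let $k(s):=(m(\tau e^{-s})/s)^{1/d}$ and $E_s:=\mathcal U\cap I\cap\{g<\tau e^{-s}\}$. Define

$$H(x):=\int_{\{k>0\}}\chi_{E_s}(x)\,s^{-1}k(s)^{1-d}\,ds.$$

Since $|E_s|\le s\,k(s)^d$, we have $\int H\,dx\le\Lambda_m(\tau)$. Both $H$ and $g\chi_I$ vanish on $A$. By the Lebesgue differentiation theorem, almost every $x\in A\cap\mathcal U$ satisfies

$$\int_{B_r(x)}(H+g\chi_I)\,dz=o(r^d)\quad\text{as }r\to0. \tag{4.1}$$

We show that such a point does not belong to $\overline I$.

By (2.1) and $w(x)=0$, the mean of $w$ over $\partial B_r(x)$ equals

$$\int_0^r\frac{1}{|B_1|\,d\,t^{d-1}}\int_{B_t(x)}g\chi_I\,dz\,dt=o(r^2).$$

As $w$ is nonnegative and subharmonic in $\mathcal U$, its supremum over $B_r(x)$ is at most $2^d$ times its mean over $B_{2r}(x)$. Hence $\sup_{B_r(x)}w=o(r^2)$.

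Next, consider the local profile $m_r(t):=|B_r(x)\cap I\cap\{g<t\}|$. Hölder's inequality and (4.1) give

$$\Lambda_{m_r}(\tau)=\int_0^\infty\Big(\frac{|E_s\cap B_r(x)|}{s}\Big)^{1/d}ds\le\Big(\int_{B_r(x)}H\,dz\Big)^{1/d}\Lambda_m(\tau)^{1-1/d}=o(r).$$

If $x$ belonged to $\overline I$, Theorem 3.2 with the profile $m_r$ would yield $r\le o(r)$, which is impossible. ∎

From now on, the following assumption replaces both (ND) and the hypothesis $|\partial A|=0$ of [15].

**Assumption 4.2.** *On an open set $\mathcal U$ with $A\subseteq\mathcal U\subseteq\Omega$, the force $g$ has a profile $m$ satisfying (LND).*

With Lemma 4.1 at hand, the representation of $A_{\rm s}$ follows by the reasoning of [15, Cor. 6.9].

**Corollary 4.3.** *Under Assumption 4.2, we have $|\partial A|=0$ and $A_{\rm s}=\text{f-cl}(\operatorname{int}A)$.*

*Proof.* The first claim is Lemma 4.1. Since $m(0+)=0$, we have $g>0$ a.e. on $A$. By (2.1), a finely open set $O$ is therefore null for $\xi\,dx$ if and only if $|O\cap\operatorname{int}A|=0$. The set $O\cap\operatorname{int}A$ is finely open, so this happens if and only if it is empty. ∎

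## 5. Outer and inner approximations.

We verify the hypotheses of Lemma 2.2, beginning with the outer sets. Put

$$r_n:=C_d\,R_m(2\varepsilon_n). \tag{5.1}$$

Under (LND), these radii tend to zero.

**Lemma 5.1.** *Let Assumption 4.2 hold, and let $\tilde r_n>r_n$ with $\tilde r_n\to0$. Whenever $\Omega\setminus I_n$ is a compact subset of $\mathcal U$, and hence for all large $n$, we have*

$$\{x\in\Omega\mid\operatorname{dist}(x,I_n)>r_n\}\subseteq\operatorname{int}A\qquad\text{and}\qquad D\subseteq\tilde D_n.$$

*Moreover, $H_0^1(\tilde D_n)\to H_0^1(D)$ in the sense of Mosco.*

*Proof.* Let $x\in\Omega$ and $r:=\operatorname{dist}(x,I_n)>r_n$. The set $B_r(x)\cap\Omega=B_r(x)\cap(\Omega\setminus I_n)$ is both open and closed in $B_r(x)$. Hence $B_r(x)\subseteq\Omega\setminus I_n\subseteq\mathcal U$, and $w\le2\varepsilon_n$ on this ball. Theorem 3.2 shows that $x\notin\overline I$. This proves the first inclusion, and the second follows from Corollary 4.3.

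For the Mosco convergence, it remains to consider a weak accumulation point $v$ of functions $v_n\in H_0^1(\tilde D_n)$. Every compact subset of $\operatorname{int}A$ is disjoint from $\tilde D_n$ for large $n$. Thus $v=0$ a.e. on $\operatorname{int}A$, and therefore a.e. on $A$. By (2.1) and the first fact in subsection 2.1, $v=0$ q.e. on $A_{\rm s}$. ∎

The inner sets are those of [15, Thm. 5.4, Lem. 7.3, Lem. 7.8]. We include the short argument to show that (ND) is not needed.

**Lemma 5.2.** *In the setting of Lemma 5.1, put $Z_n:=\Omega\setminus\tilde D_n$ and consider one of the following cases.*

1. *The set $A_{\rm w}$ has capacity zero, and $D_n:=I_n$.*
2. *We have $\operatorname{dist}(A_{\rm w},A_{\rm s})>0$, and every component of $A_{\rm s}$ contains a ball of a fixed radius $\kappa>0$. The set $\Omega\setminus D_n$ is the union of the components of $\Omega\setminus I_n$ that meet $Z_n$.*
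3. *The set $A_{\rm s}$ is the closure of an open set with Lipschitz boundary, and $D_n:=\{x\in\Omega\mid\operatorname{dist}(x,Z_n)>\tilde r_n^{1/2}\}$.*

*Then $D_n\subseteq D$ for large $n$, and $H_0^1(D_n)\to H_0^1(D)$ in the sense of Mosco.*

*Proof.* In case 1, we have $H_0^1(D)=H_0^1(I)$ and $I_n\subseteq I$. Every compact subset of $I$ eventually lies in $I_n$, so the density of $C_c^\infty(I)$ proves the claim.

In the other cases, $A_{\rm s}$ is closed. By the same density argument, it suffices to show that, for each small $\sigma>0$ and all large $n$,

$$A_{\rm s}\subseteq\Omega\setminus D_n\subseteq A_{\rm s}+B_\sigma(0).$$

For large $n$, the set $Z_n$ is contained in $A_{\rm s}$. It also contains the center of every ball of radius $\tilde r_n$ in $A$.

In case 2, the first inclusion holds once $\tilde r_n\le\kappa$. The $\sigma$-neighborhoods of $A_{\rm s}$ and $A_{\rm w}$ are disjoint and eventually cover $\Omega\setminus I_n$. A component meeting $Z_n$ must lie in the former, which gives the second inclusion.

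In case 3, the interior cone property gives $\operatorname{dist}(x,Z_n)\le C\tilde r_n$ for all $x\in A_{\rm s}$ and large $n$. Both inclusions follow. ∎

## 6. Optimality of the logarithmic nondegeneracy condition.

### 6.1. Construction of thin inactive tubes.

We reverse the proof of Theorem 3.2, starting with its last step.

**Lemma 6.1.** *Let $\mu_1\ge\mu_2\ge\dots\ge0$ be a finitely supported sequence of real numbers. Then there is a finitely supported sequence $\rho_1\ge\rho_2\ge\dots\ge0$ with*

$$\sum_{j\ge k}\rho_j^d\le\mu_k\quad\text{for all }k,\qquad\sum_{j\geq1}\rho_j\ge\frac1{10}\sum_{k\geq1}\Big(\frac{\mu_k}{k}\Big)^{1/d}.$$

*Proof.* Define $\rho_j^d:=\sum_{i\ge j}(\mu_i-\mu_{i+1})/i$. Exchanging the order of summation gives the first inequality. Moreover, $\mu_{2^l}-\mu_{2^{l+1}}\le2^{l+1}\rho_{2^l}^d$, so that

$$\mu_{2^i}^{1/d}\le\sum_{l\ge i}2^{(l+1)/d}\rho_{2^l}.$$

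Using $d\geq2$ to sum a geometric series, we obtain

$$\sum_{k\ge1}\Big(\frac{\mu_k}{k}\Big)^{1/d}\le\sum_{i\ge0}2^{i(1-1/d)}\mu_{2^i}^{1/d}\le5\sum_{l\ge0}2^l\rho_{2^l}\le10\sum_{j\ge1}\rho_j.\qquad∎$$

**Lemma 6.2.** *Let $\delta,\tau>0$, let $m\le\delta^d$ be a profile, and put $c_d:=1/(80(d+1))$. Let $\Sigma$ be a closed segment with endpoint $x_1$ and length $0<\ell\le c_d\Lambda_m(\tau)$. Then there are $v\in C_c^{1,1}(\mathbb R^d)$ and a function $\hat g$ with the following properties, where $T:=\{v>0\}$.*

1. *We have $0\le v\le2^{d+2}\tau\delta^2$, $\ \Sigma\subseteq T\subseteq\Sigma+B_\delta(0)$ and $|T|\le\delta^d$.*
2. *We have $\Delta v=\hat g-2^{d+1}\tau\chi_{B'}$ for a ball $B'\subseteq T\cap B_\delta(x_1)$.*
3. *We have $0\le\hat g\le4\tau\chi_T$, and $\hat g$ has profile $m$ on $T$.*

*Proof.* Put $\theta:=2^{-d-1}$ and $L:=\log(1/\theta)\in(1,d+1)$. Split the integral defining $\Lambda_m$ at the multiples of $L$. Since $\int_{k-1}^ks^{-1/d}ds\le2k^{-1/d}$, we get

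$$\Lambda_m(\tau)\le2L\sum_{k\ge1}\Big(\frac{m(\tau\theta^{k-1})}{k}\Big)^{1/d}.$$

Apply Lemma 6.1 to $\mu_k:=2^{-d}m(\tau\theta^{k-1})$, truncated after sufficiently many terms. This gives radii with $\rho_1\le\delta/2$ and $\frac12\sum_j\rho_j\ge\ell$. Let $N$ be the first index with $\frac12\sum_{j\le N}\rho_j\ge\ell$.

Place consecutive points $x_1,\dots,x_N$ on $\Sigma$ with $|x_{j+1}-x_j|=\rho_j/2$. The balls $B^j:=B_{\rho_j}(x_j)$ cover $\Sigma$, and

$$B_{\rho_{j+1}/2}(x_{j+1})\subseteq B^j. \tag{6.1}$$

Let $\varphi$ be the continuous radial function that vanishes outside $B_1(0)$ and has radial derivative $(s^d-\min(2s,1)^d)/(ds^{d-1})$ for $0<s<1$. Then $\varphi\in C^{1,1}$, we have $0<\varphi\le2^d$ in $B_1(0)$, and $\Delta\varphi=\chi_{B_1(0)}-2^d\chi_{B_{1/2}(0)}$. Define

$$v(x):=2\tau\sum_{j=1}^N\theta^{j-1}\rho_j^2\,\varphi\Big(\frac{x-x_j}{\rho_j}\Big),\qquad B':=B_{\rho_1/2}(x_1).$$

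Then $T=\bigcup_jB^j$, and property 1 follows because $|B_1|\le2^d$. We define $\hat g$ by property 2. By (6.1) and $2^d\theta=1/2$, the negative term in the Laplacian of each summand with $j\geq2$ is absorbed by half of the preceding positive term. Hence

$$\tau\sum_{j=1}^N\theta^{j-1}\chi_{B^j}\le\hat g\le2\tau\sum_{j=1}^N\theta^{j-1}\chi_{B^j}\le4\tau\chi_T.$$

Given $t>0$, let $k\geq1$ be the first index with $\tau\theta^{k-1}<t$. Then $T\cap\{\hat g<t\}\subseteq\bigcup_{j\ge k}B^j$. This union has measure at most $2^d\mu_k\le m(t)$. ∎

### 6.2. Optimality of the barrier radius.

The tubes show that Theorem 3.2 is sharp for every profile and every $\varepsilon$.

**Corollary 6.3.** *There is $c_d'>0$, depending only on $d$, with the following property. For every profile $m$, every $\varepsilon>0$ and every finite $0<r\le c_d'R_m(\varepsilon)$, there are functions $w$ and $g$ on $B_r(0)$ such that*

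$$0\le w\le\varepsilon,\qquad w(0)>0,\qquad\Delta w=g\chi_{\{w>0\}},$$

*where $w\in C^{1,1}$ and $g$ has profile $m$ on $\{w>0\}$.*

*Proof.* Put

$$\tilde m:=\min(m,r^d),\quad\tau:=\frac{\varepsilon}{2^{d+2}r^2},\quad S:=\frac4{c_d^2},\quad\frac1{c_d'}:=\sqrt{2^{d+2}e^S}+\frac2{c_d}.$$

If $m(\tau e^{-S})\ge r^d$, then

$$\Lambda_{\tilde m}(\tau)\ge r\int_0^Ss^{-1/d}ds\ge r\sqrt S=2r/c_d.$$

Otherwise,

$$\Lambda_{\tilde m}(\tau)\ge\Lambda_m(\tau e^{-S})\ge R_m(\varepsilon)-r\sqrt{2^{d+2}e^S}\ge2r/c_d.$$

In both cases, Lemma 6.2 applies to $\tilde m$, to $\delta=r$, and to a segment of length $2r$ from a point $x_1$ to the origin. The ball $B'$ does not meet $B_r(0)$, so we can take $w:=v$ and $g:=\hat g$. ∎

### 6.3. Nowhere dense active sets.

If (LND) fails, tubes of any length can be inserted at arbitrarily small cost. Since (LND) concerns only small $t$, we may normalize $m(t)=\infty$ for $t>1$.

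**Theorem 6.4.** *Let $m$ be a profile that violates (LND), with $m(t)=\infty$ for $t>1$. Let $\psi\in C^2(\overline\Omega)$ be negative on $\partial\Omega$. Equip*

$$X_m:=\{g\in L^2(\Omega)\mid0\le g\le1,\ g\text{ has profile }m\text{ on }\Omega\}$$

*with the $L^2$ metric, and put $\zeta:=-\Delta\psi-g$. Then $A$ has empty interior for all $g$ in a dense $G_\delta$ subset of $X_m$.*

*If $|A|>0$ for $g\equiv1$, then there are $g\in X_m$ arbitrarily close to $1$ for which $\operatorname{int}A=\emptyset$ and $|A_{\rm s}|>0$.*

*Proof.* The set $X_m$ is closed by Fatou's lemma. The solution $y\in H_0^1(\Omega)$ depends continuously on $g$. Thus, for each ball $B\subseteq\Omega$, the set of forces with $\int_Bw\,dx>0$ is open. By Baire's theorem, the first claim follows once this set is shown to be dense. Let $z$ be the center of $B$, let $g\in X_m$, and let $0<\sigma<\min(1,|\Omega|)$.

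*Step 1: making room in the profile.* Choose a set $F$ with $|F|=\sigma$ and $\{g<a\}\subseteq F\subseteq\{g\le a\}$ for some $a$. Put $g_1:=1$ on $F$ and $g_1:=\max(g,\sigma)$ elsewhere. Then $g_1\ge\sigma$ and

$$|\{g_1<t\}|\le(m(t)-\sigma)_+\quad\text{for }0<t\le1. \tag{6.2}$$

Let $w_1$ be the function $y-\psi$ belonging to $g_1$. It is positive near $\partial\Omega$. Hence there is a segment $\Sigma\subset\Omega$ from a point $x_1\neq z$ with $w_1(x_1)>0$ to $z$.

*Step 2: inserting a tube.* Choose $\delta>0$ so small that $\delta^d\le\sigma$, that $w_1>0$ on $B_\delta(x_1)$, and that $\Sigma+B_\delta(0)$ is relatively compact in $\Omega$.

The profile $\tilde m:=\min(m,\delta^d)$ violates (LND). Otherwise $\tilde m(0+)=0$, so $\tilde m=m$ near zero and $m$ would satisfy (LND). Thus $\Lambda_{\tilde m}\equiv\infty$. Apply Lemma 6.2 to $\tilde m$ with $\tau:=2^{-d-1}\sigma$, and define

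$$g_2:=\hat g\ \text{ on }T,\qquad g_2:=g_1\ \text{ on }\Omega\setminus T.$$

Then $0\le g_2\le1$. For $t\le1$, (6.2) gives

$$|\{g_2<t\}|\le(m(t)-\sigma)_++\min(m(t),\sigma)=m(t).$$

Hence $g_2\in X_m$. Moreover, $\|g_2-g\|_{L^2}\le2\sqrt\sigma+\sigma|\Omega|^{1/2}$.

*Step 3: comparison.* On $B'$ we have $\Delta w_1=g_1\ge2^{d+1}\tau$. Consequently,

$$\Delta(w_1+v)\ge g_2\quad\text{a.e. on }\{w_1+v>0\}.$$

The function $w_2$ belonging to $g_2$ satisfies $\Delta w_2\le g_2$ by (2.1). For $\phi:=(w_1+v-w_2)_+\in H_0^1(\Omega)$, we obtain

$$\int_\Omega|\nabla\phi|^2dx=-\int_\Omega\phi\,\Delta(w_1+v-w_2)\,dx\le0.$$

Therefore $w_2(z)\ge v(z)>0$. Since $\sigma$ was arbitrary, this proves density.

Finally, $\xi\in H^{-1}(\Omega)$ depends continuously on $g$. If $|A|>0$ for $g\equiv1$, then $\xi\ne0$ for all $g$ near $1$. The measure $\xi\,dx$ is carried by $A_{\rm s}$, so $|A_{\rm s}|>0$ for these $g$. ∎

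*Remark 6.5.* Let $e_\Omega\in H_0^1(\Omega)$ solve $-\Delta e_\Omega=1$. The last hypothesis of Theorem 6.4 holds for $\psi\equiv-c$ with $0<c<\max e_\Omega$. Indeed, $|A|=0$ would give $y=-e_\Omega$, which is not admissible.

*Remark 6.6.* For the forces in the second part of Theorem 6.4, the estimator (2.4) fails for every choice of barrier radius. Suppose that $\{x\in\Omega\mid\operatorname{dist}(x,I_n)>r_n\}\subseteq A$. This open set must be empty, so $\tilde D_n=\Omega$ whenever $\tilde r_n>r_n$. For $J(y,u)=\int_\Omega y\,dx$ and any $D_n\subseteq D$, Poincaré's inequality then gives

$$\|-\Delta q_n-1\|_{H^{-1}(\tilde D_n)}=\|q_n-e_\Omega\|_{H_0^1(\Omega)}\ge c_\Omega\|e_\Omega\|_{L^2(A_{\rm s})}>0.$$

## 7. Size of the free boundary under algebraic nondegeneracy.

If $R_m$ decays like a power, Lemma 4.1 can be strengthened. No upper bound on $g$ is available for a porosity argument, so we use a subdivision in the manner of [4]. Cubes are closed, $\ell(Q)$ is the side length of $Q$, and $3Q$ is its concentric triple.

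**Lemma 7.1.** *For every $\beta\ge1$ there are $\gamma\in(0,1/3]$ and $C>0$, depending only on $d$ and $\beta$, with the following property. Let $Q_0:=[0,1]^d$, let $v$ be continuous and subharmonic near $3Q_0$ with $0\le v\le1$, and let $0<r\le1$. Then*

$$E:=\Big\{x\in Q_0\ \Big|\ v(x)=0,\ \sup_{B_r(x)}v\ge r^\beta\Big\}$$

*is covered by dyadic subcubes $Q_i$ of $Q_0$ with $\sum_i\ell(Q_i)^{d-\gamma}\le Cr^\gamma$.*

*Proof.* Put $Z:=\{v=0\}$. Call a dyadic cube $Q\subseteq Q_0$ *light* if $Z\cap Q$ is covered by dyadic subcubes $P_i$ of $Q$ with $\sum_i\ell(P_i)^{d-1}\le\frac12\ell(Q)^{d-1}$. Otherwise call it *heavy*.

*Step 1: decay on heavy cubes.* We claim that there is $c_0=c_0(d)>0$ with

$$\max_Qv\le e^{-c_0}\max_{3Q}v\quad\text{for every heavy }Q. \tag{7.1}$$

Rescale so that $\ell(Q)=1$. The $(d-1)$-dimensional Hausdorff content of $Z\cap Q$ is bounded below by a dimensional constant. By Frostman's lemma [13, Thm. 8.8], this set carries a probability measure $\nu$ with $\nu(B_s(x))\le Cs^{d-1}$ for all $x$ and $s$.

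The Green potential $U$ of $\nu$ in the interior of $3Q$ is then continuous and vanishes on $\partial(3Q)$. It satisfies $U\le C$ everywhere and $U\ge c>0$ on $Q$, with dimensional constants. The maximum principle [7, Sec. 2.8], applied off $\operatorname{supp}\nu$, gives $v\le(1-U/\max U)\max_{3Q}v$. This proves (7.1).

*Step 2: one subdivision.* Let $M(Q)$ be the maximum of $v$ over the points whose distance to $Q$ in the maximum norm is at most $\max(\ell(Q),r)$. This quantity is monotone under inclusion. Put

$$\Phi(Q):=\ell(Q)^{d-3\gamma}M(Q)^{\gamma/\beta}.$$

Fix a power of two $N\ge8$ with $2^{-d}c_0N/(8\beta)>3\log N$. If $\ell(Q)\ge Nr$, we divide $Q$ into $N^d$ congruent children and define its successors as follows.

If some child is light, we replace one such child by its cover and keep the other children. Since $3\gamma\le1$, the sum of $\Phi$ over these successors is at most

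$$N^{3\gamma}\big(1-\tfrac12N^{-d}\big)\,\Phi(Q). \tag{7.2}$$

If all children are heavy, they are the successors. By (7.1), removing one outer layer of children reduces the maximum of $v$ by at least the factor $e^{-c_0}$. The children $Q'$ in the concentric cube of half the side length form a fraction $2^{-d}$ of all children, and they satisfy

$$M(Q')=\max_{3Q'}v\le e^{-c_0(N/4-1)}M(Q)\le e^{-c_0N/8}M(Q).$$

Thus the sum of $\Phi$ over the successors is at most

$$N^{3\gamma}\Big(1-2^{-d}\big(1-e^{-\gamma c_0N/(8\beta)}\big)\Big)\,\Phi(Q). \tag{7.3}$$

At $\gamma=0$, the factor in (7.2) is less than one. The factor in (7.3) equals one there and has a negative derivative, by the choice of $N$. We fix $\gamma\in(0,1/3]$ so small that both factors are at most one.

*Step 3: iteration.* Starting from $Q_0$, we subdivide until all side lengths are less than $Nr$. This takes finitely many rounds. It yields a cover of $Z\cap Q_0$ on which the sum of $\Phi$ is at most $\Phi(Q_0)\le1$. Each cube of this cover that meets $E$ satisfies $M(Q)\ge r^\beta$, and hence

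$$\ell(Q)^{d-\gamma}\le(Nr)^{2\gamma}r^{-\gamma}\Phi(Q).$$

Summing over these cubes completes the proof. ∎

**Theorem 7.2.** *Let Assumption 4.2 hold with $R_m(\varepsilon)\le C_1\varepsilon^{1/b}$ for all $\varepsilon>0$ and some $b\ge2$. Then there is $\gamma>0$, depending only on $d$ and $b$, such that*

$$\mathcal H^{d-\gamma}(\partial A)=0.$$

*If $\tilde r_n\to0$, then for all large $n$ we also have*

$$|\tilde D_n\setminus I_n|\le C\big(\tilde r_n+\varepsilon_n^{1/b}\big)^\gamma,$$

*where $C$ depends on the data. Under (ND), this applies with $b=2$, so that $\gamma$ depends only on $d$.*

*Proof.* By Theorem 3.2, there is $c>0$ such that $\sup_{B_r(x)}w\ge2cr^b$ whenever $x\in\overline I$ and $B_r(x)\subseteq\mathcal U$. Define

$$\Gamma_r:=\{x\in\Omega\mid w(x)\le cr^b,\ \operatorname{dist}(x,I)<r\}.$$

Cover a neighborhood of $A$ by finitely many cubes $Q_0$ with $3Q_0\subset\mathcal U$. For small $r$, these cubes cover $\Gamma_r$.

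The function $v:=(w-cr^b)_+/\|w\|_{L^\infty(\Omega)}$ is subharmonic in $\mathcal U$. For small $r$ and $x\in\Gamma_r\cap Q_0$, we have $v(x)=0$ and

$$\sup_{B_{2r}(x)}v\ge\frac{cr^b}{\|w\|_{L^\infty(\Omega)}}\ge\Big(\frac{2r}{\ell(Q_0)}\Big)^{b+1}.$$

We apply Lemma 7.1 with $\beta=b+1$ on each rescaled cube. It follows that both the measure and the $(d-\gamma)$-dimensional Hausdorff content of $\Gamma_r$ are at most $Cr^\gamma$.

The first claim follows since $\partial A\subseteq\Gamma_r$ for all $r$. The second follows since $\tilde D_n\setminus I_n\subseteq\Gamma_r$ for $r=\max(\tilde r_n,(2\varepsilon_n/c)^{1/b})$.

Under (ND), we can take $m=0$ on $(0,\eta]$ and $m=\infty$ on $(\eta,\infty)$. Then $R_m(\varepsilon)=\sqrt{\varepsilon/\eta}$. ∎

## 8. Main result.

We collect the preceding statements.

**Theorem 8.1.** *Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded domain that is convex or of class $C^{1,1}$. Let $m$ be a profile with $m(t)=\infty$ for $t>1$. Call data $(\psi,\zeta)$ admissible if Assumption 2.1 holds and $g$ has profile $m$ on a neighborhood of $A$. The following statements are equivalent.*

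1. *The profile $m$ satisfies (LND).*
2. *For all admissible data, $|\partial A|=0$.*
3. *For all admissible data, $A_{\rm s}=\text{f-cl}(\operatorname{int}A)$ up to a set of capacity zero.*
4. *For all admissible data and all approximations (2.2), there are radii $0\leq r_n<\tilde r_n\to0$ such that $\{x\in\Omega\mid\operatorname{dist}(x,I_n)>r_n\}\subseteq A$ for large $n$ and $H_0^1(\tilde D_n)\to H_0^1(\Omega\setminus A_{\rm s})$ in the sense of Mosco.*

*If these statements hold, one can take $r_n=C_dR_m(2\varepsilon_n)$ and any $\tilde r_n>r_n$ with $\tilde r_n\to0$. In each of the three cases of Lemma 5.2, the error estimate (2.4) is then valid for large $n$, and its right-hand side tends to zero.*

*Proof.* Statement 1 implies the other three by Corollary 4.3 and Lemma 5.1. The final assertion follows from Lemmas 2.2, 5.1 and 5.2.

If statement 1 fails, Theorem 6.4 and Remark 6.5 provide admissible data with $\operatorname{int}A=\emptyset$ and $|A_{\rm s}|>0$. These data violate statements 2 and 3. By Remark 6.6, the inclusion in statement 4 forces $\tilde D_n=\Omega$. Since $H_0^1(\Omega)\ne H_0^1(\Omega\setminus A_{\rm s})$, statement 4 fails as well. ∎

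## 9. Examples.

We evaluate the criterion for three families of profiles. By Corollary 6.3, the orders of the barrier radii below cannot be improved.

*Example 9.1.* Suppose that $g>0$ and $g^{-\alpha}\in L^1(\mathcal U)$ for some $\alpha>0$. Then $g$ has the profile $m(t)=Kt^\alpha$ for some $K$. Here $\Lambda_m(\tau)$ is a multiple of $\tau^{\alpha/d}$, so

$$R_m(\varepsilon)=c\,\varepsilon^{\alpha/(2\alpha+d)}.$$

Theorem 7.2 applies with $b=2+d/\alpha$. For instance, let $(z_k)$ be dense in $\Omega$ and

$$g(x):=\Big(1+\sum_{k\ge1}2^{-k}|x-z_k|^{-1}\Big)^{-1}.$$

This force is covered with $\alpha=1$, although its essential infimum is zero on every ball in $\Omega$.

*Example 9.2.* Suppose that $g>0$ and $\log_+(1/g)\in L^p(\mathcal U)$. Then we can take $m(t)=K(\log(1/t))^{-p}$ for $t<1$ and $m(t)=\infty$ otherwise. We have

$$\Lambda_m(e^{-L})=K^{1/d}\int_0^\infty(L+s)^{-p/d}s^{-1/d}\,ds,$$

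which is finite if and only if $p>d-1$. In that case $R_m(\varepsilon)$ is comparable to $(\log(1/\varepsilon))^{-(p+1-d)/d}$ for small $\varepsilon$. The upper bound follows by choosing $\tau=\sqrt\varepsilon$. The lower bound follows by distinguishing $\tau\le\varepsilon$ from $\tau>\varepsilon$.

*Example 9.3.* Let $m(e^{-s})=s^{1-d}(\log s)^{-2}$ for large $s$. Every $g\in X_m$ is positive a.e. and satisfies $\log g\in L^{d-1}(\Omega)$, because $\int^\infty s^{-1}(\log s)^{-2}ds<\infty$. On the other hand, $\int^\infty s^{-1}(\log s)^{-2/d}ds=\infty$, so (LND) fails. In particular, in the plane there are bounded, a.e. positive forces with integrable logarithm whose free boundary has positive area.

## Conclusion.

Among bounds on the distribution function of a nonnegative force, (LND) is exactly the condition under which the strictly active set is always the fine closure of the interior of the active set. It replaces both nondegeneracy and the null set hypothesis in the subgradient estimates of [15], with a barrier radius of optimal order. The geometric assumptions for the inner approximations remain in place. We have not optimized the constant $C_d$, and we do not know the best exponent $\gamma$ in Theorem 7.2.

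## REFERENCES

[1] D. H. Armitage and S. J. Gardiner, *Classical Potential Theory*, Springer, London, 2001.

[2] Y. Belaud, B. Helffer, and L. Véron, *Long-time vanishing properties of solutions of some semilinear parabolic equations*, Ann. Inst. H. Poincaré Anal. Non Linéaire, 18 (2001), pp. 43–68.

[3] I. Blank and K. Teka, *The Caffarelli alternative in measure for the nondivergence form elliptic obstacle problem with principal coefficients in VMO*, arXiv:1207.5470, 2012.

[4] J. Bourgain, *On the Hausdorff dimension of harmonic measure in higher dimension*, Invent. Math., 87 (1987), pp. 477–483.

[5] L. A. Caffarelli, *A remark on the Hausdorff measure of a free boundary, and the convergence of coincidence sets*, Boll. Un. Mat. Ital. A (5), 18 (1981), pp. 109–113.

[6] Y. Domar, *On the existence of a largest subharmonic minorant of a given function*, Ark. Mat., 3 (1957), pp. 429–440.

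[7] D. Gilbarg and N. S. Trudinger, *Elliptic Partial Differential Equations of Second Order*, Springer, Berlin, 2001.

[8] G. H. Hardy, J. E. Littlewood, and G. Pólya, *Inequalities*, 2nd ed., Cambridge University Press, 1952.

[9] P. W. Jones and N. G. Makarov, *Density properties of harmonic measure*, Ann. of Math. (2), 142 (1995), pp. 427–455.

[10] L. Karp, T. Kilpeläinen, A. Petrosyan, and H. Shahgholian, *On the porosity of free boundaries in degenerate variational inequalities*, J. Differential Equations, 164 (2000), pp. 110–117.

[11] V. A. Kondratiev and L. Véron, *Asymptotic behaviour of solutions of some nonlinear parabolic or elliptic equations*, Asymptot. Anal., 14 (1997), pp. 117–156.

[12] Y. Liu, *Free boundary regularity in obstacle problems with a degenerate forcing term*, arXiv:2602.10617, 2026.

[13] P. Mattila, *Geometry of Sets and Measures in Euclidean Spaces*, Cambridge University Press, 1995.

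[14] R. H. Nochetto, K. G. Siebert, and A. Veeser, *Fully localized a posteriori error estimators and barrier sets for contact problems*, SIAM J. Numer. Anal., 42 (2005), pp. 2118–2135.

[15] A.-T. Rauls-Ehlert and S. Ulbrich, *Error estimates for finite element approximations of subgradients of objective functions in optimal control of the obstacle problem*, preprint, Technische Universität Darmstadt, 2025.

[16] J.-F. Rodrigues, *Obstacle Problems in Mathematical Physics*, North-Holland, Amsterdam, 1987.

[17] E. M. Stein, *Editor's note: The differentiability of functions in $\mathbb R^n$*, Ann. of Math. (2), 113 (1981), pp. 383–385.

[18] G. Wachsmuth, *Strong stationarity for optimal control of the obstacle problem with control constraints*, SIAM J. Optim., 24 (2014), pp. 1914–1932.

[19] K. Yeressian, *Nondegeneracy in the obstacle problem with a degenerate force term*, Interfaces Free Bound., 17 (2015), pp. 233–244.
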